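\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\coeff}{\boldsymbol{\alpha}}
\newcommand{\sig}{\mathbf{s}}
\newcommand{\OP}{\mathbf{\Omega}}
\newcommand{\omegab}{\boldsymbol{\omega}}
\newcommand{\Cfrak}{\mathfrak{C}}
\newcommand{\Ifrak}{\mathfrak{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OB}{\operatorname{Ob}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\mb}[1]{\mathbf{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{nte}{Remark}

\begin{document}

\title{The Sample Complexity of Schur-Concave Sparsity Measures in Analysis Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
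A co-sparse analysis operator is learned by minimizing a sparsity measure of its filter responses over $N$ training signals. For $m$ unit-norm filters in dimension $p$ and a $\lambda$-Lipschitz measure, Seibert, W\"ormann, Gribonval, and Kleinsteuber bounded the gap between expected and empirical sparsity by $\mathcal{O}(\lambda m\sqrt{p/N})$. Vector contraction improves this to $\mathcal{O}(\lambda m/\sqrt N)$. Neither bound uses the fact that the measure rewards sparsity.

We determine, up to logarithmic factors, how much can be gained from this fact. For measures that are nondecreasing and Schur-concave in the $q$-th powers of the response magnitudes, $1\le q\le2$, the optimal rate for $N\ge m$ is $\lambda m^{1-1/(2q)}/\sqrt N$. The lower bound is attained by a standard measure, the best sparse approximation error in $\ell_q$, and it persists for unit-norm tight frames when $N\ge mp$. We also obtain the rate for smaller $N$ and for separable operators. Under the Robin Hood criterion, $q=1$, it is the rate of additive measures, and separability alone brings no more than a logarithmic gain.
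\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{parse} signal models describe a class of signals by a union of subspaces. In the co-sparse analysis model \cite{nam}, these subspaces are defined by an operator $\OP\in\RR^{m\times p}$ whose rows are filters. A signal $\sig$ fits the model if
\begin{equation}\label{eq:model}
\OP\sig\approx\coeff,\qquad \coeff\text{ has at least $\ell$ zeros.}
\end{equation}
The operator is usually learned by minimizing the average of $g(\OP\sig)$ over $N$ training signals, where $g$ is small on sparse vectors. The sample complexity problem is to bound the difference between this average and its expectation, uniformly in $\OP$.

Seibert \emph{et al.}~\cite{seibert} studied this problem for unit-norm filters, signals in the unit ball, and a $\lambda$-Lipschitz function $g$. Their bound has order $\lambda C_\Cfrak/\sqrt N$ with $C_\Cfrak=m\sqrt p$, and they state a smaller constant for separable operators, which are Kronecker products of factors of size $m_t\times p_t$. Their argument, like later ones, treats $g$ as an arbitrary Lipschitz function.

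A sparsity measure has more structure. It should not decrease when a response grows, or when the responses are made more equal. The second requirement has two common forms. The Robin Hood criterion \cite{hurley} concerns transfers of \emph{magnitude} from a large response to a small one. The other form, used in basis selection \cite{kreutz}, concerns transfers of \emph{energy}. They are the cases $q=1$ and $q=2$ of Schur-concavity in $(|\alpha_k|^q)_k$, and we call the corresponding functions sparsity measures of order $q$.

In this paper we show that the order determines the worst-case sample complexity. Let $m_*$ be the largest number of rows of a factor, so that $m_*=m$ without separability. Up to logarithmic factors, the worst-case expected deviation is
\begin{equation}\label{eq:rate}
\lambda\sqrt{\frac mN}\;\min\{m_*,N\}^{\frac{q-1}{2q}},
\end{equation}
provided that this factor has at least $\log_2m_*$ columns. For non-separable operators and $N\ge m$, the optimal constant is thus $m^{1/2}$ for $q=1$ and $m^{3/4}$ for $q=2$. The best earlier bound that we know for either class has constant $m$.

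The upper bound is Theorem~\ref{thm:upper} in Section~\ref{sec:sc}. Its proof also yields the constant $m^{1/2}$ for every symmetric norm. The matching lower bound is Theorem~\ref{thm:lower} in Section~\ref{sec:lower}. It needs no specially designed loss, since $g$ is simply the $\ell_q$-error in \eqref{eq:model}. Theorem~\ref{thm:frames} shows that the same constant is needed for perfectly conditioned operators.

\section{Notation}
Vectors and matrices are set in bold face and sets in blackletter. We write $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$, and $\|\mb A\|$ for the spectral norm. The vector $\coeff^\uparrow$ lists the magnitudes of the entries of $\coeff$ in nondecreasing order. Throughout, $1\le q\le2$. The letters $C,c$ denote positive absolute constants, independent of $q$, that may change between occurrences.

Let $\OB(m,p)$ be the set of $m\times p$ matrices with rows of unit $\ell_2$-norm. Unless stated otherwise, the constraint set is
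\begin{equation*}
\Cfrak=\{\OP^{(1)}\otimes\dots\otimes\OP^{(T)}:\OP^{(t)}\in\OB(m_t,p_t)\},\qquad m=\prod_tm_t,\quad p=\prod_tp_t.
\end{equation*}
The non-separable case is $T=1$. The samples $\sig_1,\dots,\sig_N$ are drawn independently from a distribution $\PP$ on the unit $\ell_2$-ball of $\RR^p$. As in \cite{seibert}, we study
\begin{equation*}
\Phi=\sup_{\OP\in\Cfrak}\Big(\EE_{\sig\sim\PP}[g(\OP\sig)]-\frac1N\sum_{i=1}^Ng(\OP\sig_i)\Big).
\end{equation*}
A penalty that depends only on $\OP$ would cancel in this difference. Lipschitz constants refer to the $\ell_2$-norm. We abbreviate
\begin{equation*}
L=\ln(emN),\qquad M=T^2\sum_{t=1}^Tm_t.
\end{equation*}

\section{Related Work}
Maurer's vector contraction inequality \cite{maurer} gives $\EE[\Phi]\le C\lambda m/\sqrt N$, which removes the factor $\sqrt p$ from \cite{seibert}. Bounds for $\ell_\infty$-Lipschitz losses \cite{lei} do not improve this for the Euclidean error in \eqref{eq:model} when $\ell$ is proportional to $m$. Parameter counting in the manner of \cite{gribonval} gives the constant $(m\sum_tm_tp_t)^{1/2}$ for separable operators, up to a logarithm.

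Additive measures $g(\coeff)=\sum_k\phi(\alpha_k)$ are well understood. Here $\lambda=\sqrt m\operatorname{Lip}(\phi)$, and scalar contraction \cite{lt}, applied to each filter, gives $\EE[\Phi]\le2\lambda\sqrt{m/N}$. See \cite{vardi} for related results on networks with one hidden layer. This covers the logarithmic measure used in the experiments of \cite{seibert}. It does not cover measures that compare responses with each other, such as the trimmed Lasso \cite{trimmed}.

For general Lipschitz functions of a linear map, Daniely and Granot \cite{dg2} and Magen and Shamir \cite{magen} proved strong lower bounds. Schliserman and Koren \cite{sk} showed that vector contraction is nearly sharp even for convex losses, on a Frobenius ball around a reference matrix. In these works the loss is built for the lower bound and is not required to measure sparsity.

Other results concern estimation of the parameters. Chun \emph{et al.}~\cite{chun} bound the error of a filter update in convolutional analysis operator learning, and Shakeri \emph{et al.}~\cite{shakeri} give minimax lower bounds for Kronecker-structured dictionaries.

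Our proofs use several known ideas. We encode an operator by sampling its rows, following Maurey \cite{pisier}, at several accuracies, as in multilevel Monte Carlo \cite{giles}. Turning short random descriptions into covers by taking medians is the approximate description length method of Daniely and Granot \cite{dg1,dg2}, which is the closest earlier technique. One-sided approximations come from bracketing \cite{ossiander}. Here they make the error in a sum of the smallest responses depend only on those responses. Controlling a symmetric norm through partial sums of sorted entries goes back to Ky Fan, cf.~\cite{moa}, and we use the pooling step of isotonic regression \cite{barlow}. The lower bounds express parity as a sum of exact threshold tests, a standard device in circuit complexity \cite{hajnal}.

\section{Sample Complexity}\label{sec:sc}
We first define the measures under study and collect two standard tools.

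\subsection{Sparsity Measures}
\begin{defi}\label{def:order}
For $\coeff\in\RR^m$ and $u\in[m]$, let
\begin{equation*}
\sigma_{u,q}(\coeff)=\Big(\sum_{k\le u}(\alpha_k^\uparrow)^q\Big)^{1/q}
\end{equation*}
be the $\ell_q$-distance from $\coeff$ to the vectors with at least $u$ zeros. A function $g\colon\RR^m\to\RR$ is a \emph{sparsity measure of order $q$} if
\begin{equation*}
\sigma_{u,q}(\coeff)\le\sigma_{u,q}(\coeff')\ \text{ for all }u\in[m]\quad\Longrightarrow\quad g(\coeff)\le g(\coeff').
\end{equation*}
\end{defi}

In words, a vector that is at least as well approximated at every sparsity level must not receive a larger cost. In particular, $g(\coeff)=g(\coeff^\uparrow)$. The condition is equivalent to $g$ being a nondecreasing Schur-concave function of $(|\alpha_k|^q)_k$, and it holds for every symmetric, concave, nondecreasing function of this vector \cite[Ch.~3]{moa}.

The $\ell_1$-norm and the trimmed Lasso $\sigma_{\ell,1}$ have order $1$. The measure $\sum_k\log(1+\nu\alpha_k^2)$ of \cite{seibert} has order $2$. The model error $\sigma_{\ell,q}$ has order $q$ by definition. Being a distance in $\ell_q$, it is Lipschitz with constant $m^{1/q-1/2}$.

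\subsection{Covering Numbers \& Chaining}
\begin{lem}\label{lem:net}
Let $\mb A_1,\dots,\mb A_N$ have the same number of columns and satisfy $\|\mb A_i\|_F\le1$. For $\theta>0$ there is a set of at most $\exp(CL\theta^{-2})$ unit vectors that contains, for every unit vector $\omegab$, some $\omegab'$ with $\max_i\|\mb A_i(\omegab-\omegab')\|_2\le\theta$.
\end{lem}
\begin{proof}
By the dual Sudakov inequality \cite[Sec.~3.3]{lt}, the Euclidean unit sphere has a $\theta$-net of size at most $\exp(CE^2/\theta^2)$ in any seminorm, where $E$ is the expected seminorm of a standard Gaussian vector $\boldsymbol\xi$. Each $\|\mb A_i\boldsymbol\xi\|_2$ has mean at most $1$ and is $1$-Lipschitz in $\boldsymbol\xi$. Gaussian concentration gives $E\le1+\sqrt{2\ln N}$.
\end{proof}

\begin{lem}\label{lem:chain}
Suppose that $|g(\OP\sig)-g(\mb0)|\le\Gamma$ for all $\OP\in\Cfrak$ and $\|\sig\|_2\le1$. Suppose also that, for every set of $N$ samples and every $\eta\in[N^{-1/2},1]$, the set $\Cfrak$ has a partition into at most $\exp(CL^4\eta^{-2})$ classes on which each $g(\OP\sig_i)$ varies by at most $\Gamma\eta$. Then $\EE[\Phi]\le C\Gamma L^3/\sqrt N$.
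\end{lem}
\begin{proof}
Let $H(\epsilon)$ be the largest logarithmic covering number at radius $\epsilon$ of the functions $g(\OP\,\cdot)$ in an empirical $L_2$-norm on $N$ samples. Symmetrization and Dudley's bound in truncated form \cite{sst} give, for $0<\epsilon_0\le\Gamma$,
\begin{equation*}
\EE[\Phi]\le C\Big(\epsilon_0+\frac1{\sqrt N}\int_{\epsilon_0}^\Gamma\sqrt{H(\epsilon)}\,d\epsilon\Big).
\end{equation*}
Take $\epsilon_0=\Gamma/\sqrt N$ and insert $H(\epsilon)\le CL^4\Gamma^2/\epsilon^2$.
\end{proof}

\subsection{Generalization Bound for Measures of Order $q$}
The main step is to describe all the errors $\sigma_{u,q}(\OP\sig_i)$ at once by a short code. The accuracy has to improve when $u$ is small and when the responses involved are small.

\begin{lem}\label{lem:code}
Fix $\sig_1,\dots,\sig_N$ in the unit ball and $\eta\in[N^{-1/2},1]$. Put $\delta=\min\{1,\eta\sqrt M\}$ and
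\begin{equation}\label{eq:W}
W_u(\mb b)=\sum_{k\le u}(b_k+\delta)^{2q-2}.
\end{equation}
Then $\Cfrak$ has a partition into at most $\exp(CL^4\eta^{-2})$ classes with the following property. If $\OP,\OP'$ lie in the same class, $i\in[N]$, $\mb a=(\OP\sig_i)^\uparrow$, and $\mb b=(\OP'\sig_i)^\uparrow$, then
\begin{equation}\label{eq:partial}
\sum_{k\le u}a_k^q\le\sum_{k\le u}b_k^q+C\eta\sqrt{mW_u(\mb b)}\qquad\text{for all }u\in[m].
\end{equation}
\end{lem}
\begin{proof}
Note that $\eta\le\delta\le1$. Let $\theta_j=2^{-j}\delta$, and let $J\ge1$ be minimal with $\theta_J\le\eta$. Then $\theta_J\ge\eta/2$ and $J\le CL$.

\emph{Approximation:}
To each $\OP$ we assign matrices $\OP_0,\dots,\OP_J$ with
\begin{equation}\label{eq:approx}
\|(\OP-\OP_j)\sig_i\|_\infty\le\theta_j\qquad\text{for all }i,j.
\end{equation}
For $j\ge1$, apply Lemma~\ref{lem:net} with $\mb A_i=\sig_i^\top$ to each row. Every row of $\OP_j$ then lies in a fixed set of size at most $\exp(CL\theta_j^{-2})$.

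If $\delta=1$, put $\OP_0=\mb0$. Otherwise, replace every row of every factor $\OP^{(t)}$ using Lemma~\ref{lem:net}, with radius $\delta/T$ and with $\mb A_i$ the transposed mode-$t$ unfolding of $\sig_i$. Let $\OP_0$ be the Kronecker product of the new factors. All rows have unit norm, so replacing one factor changes each response by at most $\delta/T$. This gives \eqref{eq:approx} for $j=0$. In both cases there are at most $\exp(CL\eta^{-2})$ possibilities for $\OP_0$.

Fix $\OP$ and $i$, and write
\begin{equation*}
A_k=|(\OP\sig_i)_k|,\qquad A_{j,k}=|(\OP_j\sig_i)_k|+3\theta_j,\qquad w_k=(A_k+\delta)^{q-1}.
\end{equation*}
By \eqref{eq:approx}, $A_k+2\theta_j\le A_{j,k}\le A_k+4\theta_j$. Hence $A_{j,k}$ is nonincreasing in $j$ and stays above $A_k$. For $\tau\in[0,1]$ let
\begin{equation*}
\phi(x)=(\tau-x^q)_+,\qquad D_{j,k}=\phi(A_{j,k})-\phi(A_{j-1,k}).
\end{equation*}
On $[A_k,A_k+4\delta]$ the function $\phi$ is nonincreasing and $8w_k$-Lipschitz. Therefore
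\begin{equation}\label{eq:incr}
0\le D_{j,k}\le64\theta_jw_k,\qquad0\le\phi(A_k)-\phi(A_{J,k})\le32\eta w_k.
\end{equation}
Moreover, if $A_k^q\ge\tau$, then $\phi(A_{j,k})=0$ for every $j$.

\emph{Sampling:}
For each $j\in[J]$, draw $K_j=\lceil J\theta_j^2/\eta^2\rceil\le5J\theta_j^2/\eta^2$ indices $k(j,1),\dots,k(j,K_j)$ independently and uniformly from $[m]$. The same indices are used for all $i$ and $\tau$. For $\Ifrak\subset[m]$ set
\begin{equation*}
X(\Ifrak)=\sum_{k\in\Ifrak}\phi(A_{0,k})+\sum_{j=1}^J\frac m{K_j}\sum_{r\,:\,k(j,r)\in\Ifrak}D_{j,k(j,r)}.
\end{equation*}
Its mean is $\sum_{k\in\Ifrak}\phi(A_{J,k})$. By \eqref{eq:incr}, its variance is at most
\begin{equation*}
\sum_{j=1}^J\frac m{K_j}\sum_{k\in\Ifrak}D_{j,k}^2\le64^2\eta^2m\sum_{k\in\Ifrak}w_k^2.
\end{equation*}
Let $\Ifrak_u$ consist of the positions of the $u$ smallest $A_k$, and let $\mb a=(\OP\sig_i)^\uparrow$. Chebyshev's inequality, the second part of \eqref{eq:incr}, and the Cauchy--Schwarz inequality show that, with probability at least $3/4$,
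\begin{equation}\label{eq:est}
\Big|X(\Ifrak_u)-\sum_{k\le u}\phi(a_k)\Big|\le\Delta_u,\qquad\Delta_u=160\eta\sqrt{mW_u(\mb a)}.
\end{equation}

Repeat the sampling independently an odd number $Q$ of times, and let $\bar X(\Ifrak)$ be the median of the results. By Hoeffding's inequality, $\bar X$ violates \eqref{eq:est} with probability at most $e^{-Q/8}$. Restrict $\tau$ to the grid $\eta^2\mathbb Z\cap[0,1]$. There are then at most $Nm(N+1)$ triples $(i,u,\tau)$. Thus, for some $Q\le CL$ that does not depend on $\OP$, there is an outcome for which $\bar X$ satisfies \eqref{eq:est} for all triples. We fix such an outcome for each $\OP$.

\emph{Encoding:}
The code of $\OP$ consists of $\OP_0$, the drawn indices, and, for each index drawn at level $j$, the corresponding rows of $\OP_j$ and $\OP_{j-1}$. The logarithm of the number of codes is at most
\begin{equation*}
CL\eta^{-2}+Q\sum_{j=1}^JK_j\big(\ln m+CL\theta_j^{-2}\big)\le CL^4\eta^{-2}.
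\end{equation*}
Operators with the same code form a class.

\emph{Decoding:}
The code determines $\bar X([m])$ for all $i$ and $\tau$. It therefore determines
\begin{equation*}
S_u=\max_\tau\big(u\tau-\bar X([m])\big),
\end{equation*}
where $\tau$ runs over the grid. All terms in $X$ are nonnegative, so for every such $\tau$,
\begin{equation*}
\bar X([m])\ge\bar X(\Ifrak_u)\ge\sum_{k\le u}(\tau-a_k^q)-\Delta_u.
\end{equation*}
Now choose the grid point with $\tau\le a_u^q<\tau+\eta^2$. Indices outside $\Ifrak_u$ contribute nothing for this $\tau$, whence
\begin{equation*}
\bar X([m])=\bar X(\Ifrak_u)\le\sum_{k\le u}(\tau+\eta^2-a_k^q)+\Delta_u.
\end{equation*}
Since $w_k\ge\delta\ge\eta$, we have $u\eta^2\le\Delta_u$. The last two displays thus give $|S_u-\sum_{k\le u}a_k^q|\le2\Delta_u$.

Two operators in one class share $S_u$ and $\OP_0$. By \eqref{eq:approx}, their sorted magnitudes satisfy $\|\mb a-\mb b\|_\infty\le2\delta$, so $W_u(\mb a)\le9W_u(\mb b)$. This proves \eqref{eq:partial}.
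\end{proof}

Inequality \eqref{eq:partial} is an approximate form of the hypothesis in Definition~\ref{def:order}. The next lemma makes it exact by a small change of $\mb b$.

\begin{lem}\label{lem:repair}
Let $g$ be a $\lambda$-Lipschitz sparsity measure of order $q$. Let $\mb a,\mb b\in[0,1]^m$ be nondecreasing, $\xi>0$, and $0<\delta\le1$. Suppose that, with $W_u=W_u(\mb b)$ as in \eqref{eq:W},
\begin{equation*}
\sum_{k\le u}a_k^q\le\sum_{k\le u}b_k^q+\xi\sqrt{mW_u}\qquad\text{for all }u\in[m].
\end{equation*}
Then $g(\mb a)-g(\mb b)\le C\lambda\sqrt{m\ln(em/\delta)}\,\big(\xi+\xi^{1/q}\delta^{1-1/q}\big)$.
\end{lem}
\begin{proof}
Put $w_k=(b_k+\delta)^{q-1}$ and define $y_k>b_k$ by
\begin{equation*}
y_k^q=b_k^q+\xi\sqrt m\,w_k^2/\sqrt{W_k}.
\end{equation*}
Since $\sum_{k\le u}w_k^2/\sqrt{W_k}\ge\sqrt{W_u}$, we have $\sum_{k\le u}a_k^q\le\sum_{k\le u}y_k^q$ for all $u$.

If $b_k\ge\delta$, then $w_k\le2b_k^{q-1}$, and convexity gives
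\begin{equation*}
y_k-b_k\le(y_k^q-b_k^q)/b_k^{q-1}\le2\xi\sqrt m\,w_k/\sqrt{W_k}.
\end{equation*}
If $b_k<\delta$, then $w_k\le2\delta^{q-1}$ and $W_k\ge k\delta^{2q-2}$, so
\begin{equation*}
y_k-b_k\le(y_k^q-b_k^q)^{1/q}\le4\xi^{1/q}\delta^{1-1/q}\sqrt{m/k}.
\end{equation*}
Furthermore, $\sum_kw_k^2/W_k\le1+\ln(W_m/W_1)\le1+\ln(4m/\delta^2)$. Summing squares yields
\begin{equation}\label{eq:yb}
\|\mb y-\mb b\|_2\le C\sqrt{m\ln(em/\delta)}\,\big(\xi+\xi^{1/q}\delta^{1-1/q}\big).
\end{equation}

The vector $\mb y$ need not be sorted. Let $z_1^q,\dots,z_m^q$ be the increments of the greatest convex minorant of $u\mapsto\sum_{k\le u}y_k^q$ on $\{0,\dots,m\}$. Then $\mb z$ is positive and nondecreasing. The function $u\mapsto\sum_{k\le u}a_k^q$ is also a convex minorant, so $\sigma_{u,q}(\mb a)\le\sigma_{u,q}(\mb z)$ for all $u$. Consequently,
\begin{equation*}
g(\mb a)\le g(\mb z)\le g(\mb b)+\lambda\|\mb z-\mb b\|_2.
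\end{equation*}

By \eqref{eq:yb}, it remains to show that $\|\mb z-\mb b\|_2\le\|\mb y-\mb b\|_2$. Consider a block of indices between two consecutive contact points of the minorant. On this block $z_k$ equals a constant $\zeta$. The partial sums of $y_k^q-\zeta^q$ from its left end are nonnegative, and their total is zero. In the following, sums run over the block.

Since $q\le2$, Jensen's inequality gives $\sum\zeta^2\le\sum y_k^2$. Since $\mb b$ is nonnegative and nondecreasing, convexity and summation by parts give
\begin{equation*}
q\zeta^{q-1}\sum(y_k-\zeta)b_k\le\sum(y_k^q-\zeta^q)b_k\le0.
\end{equation*}
Together these imply $\sum(\zeta-b_k)^2\le\sum(y_k-b_k)^2$. Adding over the blocks completes the proof.
\end{proof}

\begin{thm}\label{thm:upper}
Let $g$ be a $\lambda$-Lipschitz sparsity measure of order $q\in[1,2]$. For every distribution on the unit ball,
\begin{equation}\label{eq:upper}
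\EE[\Phi]\le CL^{7/2}\,\lambda\sqrt{\frac mN}\;\min\{M,N\}^{\frac{q-1}{2q}}.
\end{equation}
For $x>0$, with probability at least $1-e^{-x}$, the variable $\Phi$ exceeds the right-hand side by at most $\lambda\sqrt{2mx/N}$.
\end{thm}
\begin{proof}
Take the partition of Lemma~\ref{lem:code} and apply Lemma~\ref{lem:repair} with $\xi=C\eta$, in both directions. We have $1\le\delta/\eta\le\min\{M,N\}^{1/2}$ and $\ln(em/\delta)\le L$. Hence $g(\OP\sig_i)$ varies on each class by at most $\Gamma\eta$, where
\begin{equation*}
\Gamma=C\lambda\sqrt{mL}\,\min\{M,N\}^{\frac{q-1}{2q}}.
\end{equation*}
Also $|g(\OP\sig)-g(\mb0)|\le\lambda\sqrt m\le\Gamma$, so Lemma~\ref{lem:chain} gives \eqref{eq:upper}. Replacing one sample changes $\Phi$ by at most $2\lambda\sqrt m/N$. The tail bound then follows from McDiarmid's inequality, as in \cite{seibert}.
\end{proof}

Convex regularizers such as sorted $\ell_1$-norms need not satisfy Definition~\ref{def:order}, but a reflection reduces them to the case $q=1$.

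\begin{cor}\label{cor:convex}
If $g$ is convex, $\lambda$-Lipschitz, and invariant under permutations and sign changes of the coordinates, then $\EE[\Phi]\le CL^{7/2}\lambda\sqrt{m/N}$.
\end{cor}
\begin{proof}
Such a function is nondecreasing in each magnitude. Let $\varrho(x)=(1-|x|)_+$ act entrywise, and put $\tilde g(\coeff)=-g(\varrho(\coeff))$. On the nonnegative orthant $\tilde g$ is symmetric, concave, and nondecreasing. It is thus a $\lambda$-Lipschitz sparsity measure of order $1$, and $g(\OP\sig)=-\tilde g(\varrho(\OP\sig))$.

The proof of Lemma~\ref{lem:code} uses only three properties of the absolute value in the definitions of $A_k$ and $A_{j,k}$: it is nonnegative, $1$-Lipschitz, and at most $1$ on $[-1,1]$. The lemma therefore also holds for the vectors $\varrho(\OP\sig_i)^\uparrow$. We conclude as in Theorem~\ref{thm:upper}.
\end{proof}

\section{Lower Bounds for the Co-Sparse Model Error}\label{sec:lower}
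In this section $g=\sigma_{\ell,q}$ and $\lambda=m^{1/q-1/2}$, where $\ell$ is any integer with $m/4\le\ell\le3m/4$.

We construct operators whose responses are either zero or bounded away from zero. The model error is then proportional to the $q$-th root of the number of missing zeros. With about $n$ filters we can steer this number by about $\sqrt n$ on $n$ signals at once, and the root amplifies this small relative change.

\subsection{Parity Filters}
Let $d\ge16$, $n=2^d$, and $1\le R\le n$ be integers, and let $0<\rho\le1/2$ and $h>0$. For $\mb w\in\{0,1\}^d$, $r\in[R]$, and $\varepsilon=\pm1$, define the signal
\begin{equation}\label{eq:signals}
\mb x_{\mb w,r,\varepsilon}=\big(\tfrac12,\ \rho\varepsilon,\ \rho\mb w/\sqrt d,\ \rho\mb e_r\big)\in\RR^{d+R+2}.
\end{equation}
It lies in the unit ball. Let $\mb B=(b_{\mb v,r})\in\{\pm1\}^{n\times R}$ have rows indexed by $\mb v\in\{0,1\}^d$. We define $\mb G_{\mb B}$ as the matrix with the $n(2d+1)$ rows
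\begin{equation}\label{eq:filters}
\frac h\rho\big(-8\rho j,\ 1,\ 2\sqrt d\,\mb v,\ -b_{\mb v,1},\dots,-b_{\mb v,R}\big),\qquad\mb v\in\{0,1\}^d,\quad j=-d,\dots,d.
\end{equation}
Each row has squared norm at most $(h/\rho)^2(21d^2+R)$. Its response to \eqref{eq:signals} is
\begin{equation}\label{eq:response}
h\big(2\langle\mb v,\mb w\rangle+\varepsilon-b_{\mb v,r}-4j\big)\in2h\mathbb Z.
\end{equation}

\begin{lem}\label{lem:parity}
Embed the signals \eqref{eq:signals} in $\RR^p$ by a linear isometry, and let $\PP$ be uniform on them. Let $\Cfrak$ be any nonempty subset of $\OB(m,p)$, and let $\kappa\ge1$ and $\ell\le\ell'\le\ell+\kappa$ be integers. Suppose that for every $\mb B$ with $\|\mb B\|^2\le6nd$ there is $\OP_{\mb B}\in\Cfrak$ whose response to each of these signals $\mb x$ consists of
\begin{itemize}
\item $\kappa$ copies of $\mb G_{\mb B}\mb x$,
\item $\ell'-\kappa n/2$ further zeros, and
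\item remaining entries of magnitude at least $2h$.
\end{itemize}
Then, for $N\ge nR$,
\begin{equation*}
\EE[\Phi]\ge c\,h\,(\kappa\sqrt n)^{1/q}\sqrt{nR/N}.
\end{equation*}
\end{lem}
\begin{proof}
\emph{The model error:}
Fix a signal and a vector $\mb v$. If $\varepsilon b_{\mb v,r}(-1)^{\langle\mb v,\mb w\rangle}=1$, then \eqref{eq:response} vanishes for exactly one $j$. Otherwise it never vanishes and has magnitude $2h$ for some $j$. Put
\begin{equation*}
P_{\mb w,r}=\sum_{\mb v}(-1)^{\langle\mb v,\mb w\rangle}b_{\mb v,r}.
\end{equation*}
The response of $\OP_{\mb B}$ has $\ell'+\kappa\varepsilon P_{\mb w,r}/2$ zeros. At least $\kappa(n-\varepsilon P_{\mb w,r})/2$ entries have magnitude $2h$, and no nonzero entry is smaller. Hence
\begin{equation}\label{eq:value}
g(\OP_{\mb B}\mb x_{\mb w,r,\varepsilon})=\gamma\big(-\varepsilon P_{\mb w,r}/\sqrt n-\theta\big)_+^{1/q},
\end{equation}
where $\gamma=2h(\kappa\sqrt n/2)^{1/q}$ and $\theta=2(\ell'-\ell)/(\kappa\sqrt n)\in[0,1/128]$.

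\emph{The sample:}
For each pair $(\mb w,r)$, let $N_\pm$ count the occurrences of $\mb x_{\mb w,r,\pm1}$ in the sample. Let $Z=N_+-N_-$ and $z=z_{\mb w,r}=\sign Z$. Here and in \eqref{eq:B} below, the sign of zero is decided by an independent fair coin. The law of the counts is invariant under a swap within any pair. So the signs $z_{\mb w,r}$ are independent and uniform, and they are independent of all the sums $N_++N_-$ and magnitudes $|Z|$.

For an operator $\OP$ write $f_\varepsilon=g(\OP\mb x_{\mb w,r,\varepsilon})$. Its expected minus its empirical cost equals
\begin{equation*}
\sum_{\mb w,r}\Big[\Big(\frac1{2nR}-\frac{N_++N_-}{2N}\Big)(f_1+f_{-1})+\frac{|Z|}{2N}(f_{-z}-f_z)\Big].
\end{equation*}
If $\OP$ depends only on the signs and on further independent coins, the first term has mean zero, and
\begin{equation}\label{eq:reduction}
\EE[\Phi]\ge\frac{\EE|Z|}{2N}\,\EE\sum_{\mb w,r}(f_{-z}-f_z).
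\end{equation}
We use twice the consequence $\EE|Y|\ge(\EE Y^2)^{3/2}/(\EE Y^4)^{1/2}$ of H\"older's inequality. With $V=N/(nR)\ge1$ we have $\EE Z^2=V$ and $\EE Z^4\le V+3V^2\le4V^2$. Thus $\EE|Z|\ge\sqrt V/2$.

\emph{The operator:}
Choose
\begin{equation}\label{eq:B}
b_{\mb v,r}=\sign\hat z_{\mb v,r},\qquad\hat z_{\mb v,r}=\sum_{\mb w}(-1)^{\langle\mb v,\mb w\rangle}z_{\mb w,r}.
\end{equation}
The columns of $\mb B$ are independent. Translating the index $\mb w$ by $\mb w_0$ modulo $2$ preserves the law of the signs and multiplies $\hat z_{\mb v,r}$ by $(-1)^{\langle\mb v,\mb w_0\rangle}$. It follows that $\EE[b_{\mb v,r}b_{\mb v',r}]=0$ for $\mb v\ne\mb v'$.

Hence $\mb B\mb B^\top$ is a sum of independent positive semidefinite $n\times n$ matrices of norm $n$, with total mean $R\,\mb I$. For such a sum, the matrix Chernoff bound \cite{tropp} states that the norm exceeds $x\ge eR$ with probability at most $n(eR/x)^{x/n}$. The event $\mathfrak E=\{\|\mb B\|^2\le6nd\}$ therefore fails with probability at most $2^{-5d}$.

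Use $\OP_{\mb B}$ on $\mathfrak E$ and a fixed element of $\Cfrak$ otherwise. Reversing all signs and coins preserves $\mathfrak E$, so the fixed operator contributes zero to the expectation in \eqref{eq:reduction}.

\emph{The gain:}
Let $X_{\mb w,r}=z_{\mb w,r}P_{\mb w,r}/\sqrt n$. By Parseval's identity, the average of $X_{\mb w,r}^2$ over all pairs is $1$. The average $\bar X$ of $X_{\mb w,r}$ therefore satisfies $\bar X\le1$. Since $\EE\hat z_{\mb v,r}^2=n$ and $\EE\hat z_{\mb v,r}^4\le3n^2$,
\begin{equation*}
\EE\bar X=\frac1{n^{3/2}R}\sum_{\mb v,r}\EE|\hat z_{\mb v,r}|\ge\frac1{\sqrt3}.
\end{equation*}
For every real $x$ we have
\begin{equation}\label{eq:scalar}
\sign(x)|x|^{1/q}\ge x-(1+x^2)/4.
\end{equation}
Indeed, the left-hand side is at least $x$ on $(-\infty,-1]\cup[0,1]$. It is at least $-\sqrt{|x|}\ge x-1/4$ on $[-1,0]$, and at least $1\ge x-x^2/4$ on $[1,\infty)$.

Apply \eqref{eq:scalar} to $x=\sign(X)(|X|-\theta)_+$ with $X=X_{\mb w,r}$. By \eqref{eq:value}, on $\mathfrak E$ this gives $f_{-z}-f_z\ge\gamma(X-\theta-(1+X^2)/4)$. Consequently,
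\begin{equation*}
\frac1{\gamma nR}\,\EE\sum_{\mb w,r}(f_{-z}-f_z)\ge\EE\big[(\bar X-\theta-\tfrac12)1_{\mathfrak E}\big]\ge\frac1{\sqrt3}-\frac1{128}-\frac12-2^{-5d}\ge\frac1{20}.
\end{equation*}
Inserting this in \eqref{eq:reduction} yields $\EE[\Phi]\ge(\gamma/80)\sqrt{nR/N}$.
\end{proof}

\subsection{Separable and Non-Separable Operators}
For a sufficiently large number $\mu$, let $d(\mu)$ be the largest integer $d$ with $2^d(2d+1)\le\mu/32$. Then $16\le d\le\log_2\mu-5$, and maximality gives
\begin{equation}\label{eq:n}
n=2^d\ge\mu/(288d).
\end{equation}

\begin{thm}\label{thm:lower}
Let $t\in[T]$ and $\mu=\min\{m_t,N\}$. Suppose that $\mu\ge C$ and $p_t\ge\log_2\mu$. There is a distribution on the unit ball such that, for all $q\in[1,2]$ and $m/4\le\ell\le3m/4$, the measure $g=\sigma_{\ell,q}$ satisfies
\begin{equation*}
\EE[\Phi]\ge\frac c{\ln^2\mu}\,\lambda\sqrt{\frac mN}\;\mu^{\frac{q-1}{2q}}.
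\end{equation*}
\end{thm}
\begin{proof}
We may assume $t=1$. Take $d=d(\mu)$, $R=1$, $\rho=1/2$, and $h=1/(10d)$. The rows \eqref{eq:filters} then have norm at most $1$. As $p_1\ge d+4$, there is a spare coordinate on which all signals vanish. We use it to complete each row to a unit vector.

Let $\nu=m/m_1$ and $\kappa_1=\lfloor m_1/\mu\rfloor$. The first factor consists of $\kappa_1$ copies of the completed rows, $\lceil\ell/\nu\rceil-\kappa_1n/2$ copies of the spare coordinate vector, and copies of $\mb e_1$ in all remaining rows. The first group has at most $m_1/32$ rows, and the second has between $0$ and $3m_1/4$, so this is possible. The responses of the last group equal $1/2\ge2h$.

In all other factors let every row be $\mb e_1$, and embed the signals as $\mb x\otimes\mb e_1\otimes\dots\otimes\mb e_1$. Each response of the first factor then occurs $\nu$ times. Lemma~\ref{lem:parity} applies with $\kappa=\nu\kappa_1\ge m/(2\mu)$ and $\ell'=\nu\lceil\ell/\nu\rceil$. Together with \eqref{eq:n} it gives
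\begin{equation*}
\EE[\Phi]\ge\frac c{d\sqrt N}\Big(\frac m\mu\Big)^{1/q}\Big(\frac\mu d\Big)^{\frac12+\frac1{2q}}\ge\frac{c\,m^{1/q}}{d^2\sqrt N}\,\mu^{\frac{q-1}{2q}}.
\end{equation*}
The claim follows because $m^{1/q}=\lambda\sqrt m$.
\end{proof}

\begin{nte}
We have $M\le T^3m_*$, and $T\le\log_2m$ if every factor has at least two rows. Theorems~\ref{thm:upper} and~\ref{thm:lower} thus establish \eqref{eq:rate}. Up to logarithmic factors, the number of samples needed to guarantee $\EE[\Phi]\le\epsilon\lambda\sqrt m$ for all measures of order $q$ is
\begin{equation*}
\min\big\{m_*^{1-1/q}\epsilon^{-2},\ \epsilon^{-2q}\big\}.
\end{equation*}
At high accuracy, separability saves the factor $(m/m_*)^{1-1/q}$. This factor is $1$ for $q=1$ and $\sqrt{m/m_*}$ for $q=2$.
\end{nte}

\begin{nte}
The separable constant $\sum_tm_t\sqrt{p_t}$ of \cite[Thm.~9]{seibert} cannot hold as stated. For $T=3$ and $m_t=p_t=k$, integrating that tail bound gives $\EE[\Phi]\le C\lambda k^{3/2}/\sqrt N$. For $q=2$ and $N\ge k$, Theorem~\ref{thm:lower} gives $\EE[\Phi]\ge c\lambda k^{7/4}/(\sqrt N\ln^2k)$. The Gaussian comparison in \cite{seibert} identifies the Frobenius distance between Kronecker products with the distance between their factors. A change of factor $t$ alone is, however, magnified by $\sqrt{m/m_t}$. The non-separable bound is not affected.
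\end{nte}

\begin{nte}
The root in $\sigma_{\ell,q}$ is essential. The squared error $\sigma_{\ell,2}^2$ of transform learning \cite{rb} takes values in $[0,m]$, and Lemmas~\ref{lem:chain} and~\ref{lem:code} bound its expected deviation by $CL^3m/\sqrt N$. Relative to its range, it converges at the rate $N^{-1/2}$ for any number of filters. The error itself converges only at the rate $N^{-1/4}$ as long as $N\le m_*$. Both statements are up to logarithms.
\end{nte}

\subsection{Tight Frames}
The operators above are rank deficient. Learning algorithms exclude such operators by a log-determinant penalty \cite{seibert} or by requiring a unit-norm tight frame \cite{yaghoobi}. These frames are exactly the minimizers of that penalty on $\OB(m,p)$. Restricting to them does not improve the exponent.

\begin{thm}\label{thm:frames}
Let $m$ be even, $C\ln^2m\le p\le m/2$, and $N\ge mp$. Let
\begin{equation*}
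\Cfrak=\{\OP\in\OB(m,p):\OP^\top\OP=(m/p)\mb I\}.
\end{equation*}
There is a distribution on the unit ball such that, for all $q\in[1,2]$ and $m/4\le\ell\le3m/4$, the measure $g=\sigma_{\ell,q}$ satisfies
\begin{equation*}
\EE[\Phi]\ge\frac c{\ln^3m}\cdot\frac{\lambda\,m^{1-\frac1{2q}}}{\sqrt N}.
\end{equation*}
\end{thm}
\begin{proof}
With sufficiently small absolute constants $c_1,c_2$, choose
\begin{equation}\label{eq:params}
d=d(m),\qquad R=\lfloor c_1p/d\rfloor,\qquad\rho=c_2/\sqrt d,\qquad h=\rho/(2d\sqrt p).
\end{equation}
By \eqref{eq:n} and the assumptions, $1\le R\le n$ and $nR\le N$. In the appendix we construct, for every $\mb B$ with $\|\mb B\|^2\le6nd$, a frame $\OP_{\mb B}\in\Cfrak$ that satisfies the hypothesis of Lemma~\ref{lem:parity} with $\kappa=2$ and $\ell'=2\lceil\ell/2\rceil$. Since $h\sqrt R\ge c/d^2$, the lemma and \eqref{eq:n} give
\begin{equation*}
\EE[\Phi]\ge\frac{c\,n^{\frac12+\frac1{2q}}}{d^2\sqrt N}\ge\frac{c\,m^{\frac12+\frac1{2q}}}{d^3\sqrt N}.
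\end{equation*}
Finally, $m^{\frac12+\frac1{2q}}=\lambda m^{1-\frac1{2q}}$.
\end{proof}

\section{Conclusion}
For sparsity measures of order $q$, the constant $m\sqrt p$ in the generalization bound of Seibert \emph{et al.} can be lowered to $m^{1-1/(2q)}$ and no further, up to logarithmic factors. The obstruction is the error of the co-sparse model itself, and it remains for unit-norm tight frames. All measures of order $1$ and all symmetric norms generalize at the rate known for additive measures. For separable operators, the additional cost of an order $q>1$ is governed by the largest factor.

We have not optimized the logarithms. Our lower bounds concern the uniform deviation studied in \cite{seibert}, and they do not determine the excess risk of the best learning rule. The sharp rate for separable operators whose factors are all tight frames also remains open.

\appendix[Addition to the Proof of Theorem~\ref{thm:frames}]
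We use the parameters \eqref{eq:params} and put $p'=d+R+2$ and $\beta=m/(2p)\ge1$. The signals occupy the first $p'$ coordinates. The plan is to add rows to $\mb G=\mb G_{\mb B}$ that make its columns orthogonal without creating small responses, and then to add columns that normalize the rows.

\emph{Adding rows:}
The rows of $\mb G$ have squared norm at most $(21d^2+R)/(4d^2p)\le1$. Bounding the first $d+2$ columns in Frobenius norm gives
\begin{equation*}
\|\mb G\|^2\le(h/\rho)^2(2d+1)(21d^2n+\|\mb B\|^2)\le(hd/\rho)^2m=\beta/2.
\end{equation*}
The first column of $\mb G$ is orthogonal to the others, because $j$ runs over a symmetric range. Hence
\begin{equation*}
\beta\mb I-\mb G^\top\mb G=\begin{pmatrix}\beta_0&\mb0\\\mb0&\mb K\end{pmatrix},\qquad\beta/2\le\beta_0\le\beta,\quad\mb0\preceq\mb K\preceq\beta\mb I.
\end{equation*}
Let $n_0=\lceil\ell/2\rceil-n/2\in[0,3m/8]$ and $n_1=m/2-n(2d+1)-n_0$. Then $m/16\le n_1\le m/2$, so $1/p\le\beta/n_1\le8/p$. Also $p'\le n(2d+1)\le n_1$.

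Let $\mb U$ be a uniformly random isometry from $\RR^{p'-1}$ into the orthogonal complement of the all-ones vector $\mb1\in\RR^{n_1}$. For a fixed unit vector $\mb y$, concentration on the sphere shows that a given entry of $\mb U\mb y$ exceeds $x$ in magnitude with probability at most $2e^{-(n_1-1)x^2/2}$. Since $\ln m\le Cd$, a union bound provides an absolute constant $C_1\ge1$ and a choice of $\mb U$ with
\begin{equation}\label{eq:flat}
\|\mb U\mb K^{1/2}\mb y\|_\infty\le C_1\|\mb y\|_2\sqrt{\beta d/n_1}
\end{equation}
for all $\mb y$ in any prescribed set of at most $m^2$ vectors. We prescribe the coordinate vectors and the signals \eqref{eq:signals} with their first entry removed. The latter have norm at most $\sqrt3\rho$. Define
\begin{equation*}
\mb F=\big(\sqrt{\beta_0/n_1}\,\mb1,\ \ \mb U\mb K^{1/2}\big),\qquad\text{so that}\qquad\mb F^\top\mb F=\beta\mb I-\mb G^\top\mb G.
\end{equation*}
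With $c_2=1/(20C_1)$, inequality \eqref{eq:flat} shows that every response of $\mb F$ to a signal is at least
\begin{equation*}
\Big(\frac1{2\sqrt2}-\frac{\sqrt3}{20}\Big)\sqrt{\frac\beta{n_1}}\ge\frac1{4\sqrt p}\ge2h.
\end{equation*}
By \eqref{eq:flat} again, each row of $\mb F$ has squared norm at most $8C_1^2dp'/p$. This is at most $1$ if $c_1$ is small enough and the constant in $p\ge C\ln^2m$ is large enough. In particular, $p'<p$.

Stack $\mb G$, $\mb F$, and $n_0$ zero rows into a matrix $\mb A\in\RR^{(m/2)\times p'}$. It satisfies $\mb A^\top\mb A=\beta\mb I$, and its rows $\mb a_k$ have norm at most $1$.

\emph{Adding columns:}
By the Schur--Horn theorem \cite{horn}, every vector with entries in $[0,1]$ and integer sum is the diagonal of a real orthogonal projection whose rank is that sum. The numbers $(1-\|\mb a_k\|_2^2)/\beta$ lie in $[0,1]$ and sum to $p-p'$. Hence there is $\mb A'\in\RR^{(m/2)\times(p-p')}$ with $(\mb A')^\top\mb A'=\beta\mb I$ and squared row norms $1-\|\mb a_k\|_2^2$. The operator
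\begin{equation*}
\OP_{\mb B}=\begin{pmatrix}\mb A&\mb A'\\\mb A&-\mb A'\end{pmatrix}
\end{equation*}
has unit rows and satisfies $\OP_{\mb B}^\top\OP_{\mb B}=2\beta\mb I=(m/p)\mb I$. Its response to a signal $\mb x$ consists of two copies of $\mb G\mb x$, a further $2n_0=\ell'-n$ zeros, and entries of size at least $2h$, as required.

\begin{thebibliography}{99}
\bibitem{nam} S.~Nam, M.~E. Davies, M.~Elad, and R.~Gribonval, ``The cosparse analysis model and algorithms,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~34, 2013.
\bibitem{seibert} M.~Seibert, J.~W\"ormann, R.~Gribonval, and M.~Kleinsteuber, ``Learning co-sparse analysis operators with separable structures,'' \emph{IEEE Trans. Signal Process.}, vol.~64, 2016, arXiv:1503.02398.
\bibitem{hurley} N.~Hurley and S.~Rickard, ``Comparing measures of sparsity,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{kreutz} K.~Kreutz-Delgado and B.~D. Rao, ``Measures and algorithms for best basis selection,'' in \emph{Proc. ICASSP}, 1998.
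\bibitem{maurer} A.~Maurer, ``A vector-contraction inequality for Rademacher complexities,'' in \emph{Proc. ALT}, 2016.
\bibitem{lei} Y.~Lei, \"U.~Dogan, D.-X. Zhou, and M.~Kloft, ``Data-dependent generalization bounds for multi-class classification,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{gribonval} R.~Gribonval, R.~Jenatton, F.~Bach, M.~Kleinsteuber, and M.~Seibert, ``Sample complexity of dictionary learning and other matrix factorizations,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{lt} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{vardi} G.~Vardi, O.~Shamir, and N.~Srebro, ``The sample complexity of one-hidden-layer neural networks,'' arXiv:2202.06233, 2022.
\bibitem{trimmed} D.~Bertsimas, M.~S. Copenhaver, and R.~Mazumder, ``The trimmed Lasso: Sparsity and robustness,'' arXiv:1708.04527, 2017.
\bibitem{dg2} A.~Daniely and E.~Granot, ``On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation,'' in \emph{Proc. ALT}, 2024.
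\bibitem{magen} R.~Magen and O.~Shamir, ``Initialization-dependent sample complexity of linear predictors and neural networks,'' arXiv:2305.16475, 2023.
\bibitem{sk} M.~Schliserman and T.~Koren, ``Complexity of vector-valued prediction: From linear models to stochastic convex optimization,'' arXiv:2412.04274, 2024.
\bibitem{chun} I.~Y. Chun, D.~Hong, B.~Adcock, and J.~A. Fessler, ``Convolutional analysis operator learning: Dependence on training data,'' arXiv:1902.08267, 2019.
\bibitem{shakeri} Z.~Shakeri, W.~U. Bajwa, and A.~D. Sarwate, ``Minimax lower bounds for Kronecker-structured dictionary learning,'' arXiv:1605.05284, 2016.
\bibitem{pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{giles} M.~B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Oper. Res.}, vol.~56, 2008.
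\bibitem{dg1} A.~Daniely and E.~Granot, ``Generalization bounds for neural networks via approximate description length,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{ossiander} M.~Ossiander, ``A central limit theorem under metric entropy with $L_2$ bracketing,'' \emph{Ann. Probab.}, vol.~15, 1987.
\bibitem{moa} A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd~ed. Springer, 2011.
\bibitem{barlow} R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk, \emph{Statistical Inference under Order Restrictions}. Wiley, 1972.
\bibitem{hajnal} A.~Hajnal, W.~Maass, P.~Pudl\'ak, M.~Szegedy, and G.~Tur\'an, ``Threshold circuits of bounded depth,'' \emph{J. Comput. Syst. Sci.}, vol.~46, 1993.
\bibitem{sst} N.~Srebro, K.~Sridharan, and A.~Tewari, ``Smoothness, low noise and fast rates,'' in \emph{Proc. NIPS}, 2010.
\bibitem{tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
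\bibitem{rb} S.~Ravishankar and Y.~Bresler, ``Learning sparsifying transforms,'' \emph{IEEE Trans. Signal Process.}, vol.~61, 2013.
\bibitem{yaghoobi} M.~Yaghoobi, S.~Nam, R.~Gribonval, and M.~E. Davies, ``Constrained overcomplete analysis operator learning for cosparse signal modelling,'' \emph{IEEE Trans. Signal Process.}, vol.~61, 2013.
\bibitem{horn} A.~Horn, ``Doubly stochastic matrices and the diagonal of a rotation matrix,'' \emph{Amer. J. Math.}, vol.~76, 1954.
\end{thebibliography}

\end{document}
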